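# The Exact Benefit and the Reliability of Uncertainty Coupling in Adaptive Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive robust optimization (ARO) becomes less conservative when the uncertainty set couples the parameters of different constraints. Known bounds on this benefit can be arbitrarily loose for a given set, and they do not say how much protection is lost. We address both issues for two-stage problems with convex recourse and an uncertain $m\times p$ constraint matrix.

Such problems depend on the uncertainty set only through its support function at rank-one matrices. This gives the exact range of the benefit for every coupled set, and a necessary and sufficient condition for static solutions to be optimal. The largest benefit is NP-hard to approximate within $m^{1-c}$ for any $c>0$.

Our main theorem converts any probabilistic guarantee for static constraints into one for fully adaptive problems, under any distribution. Enlarging the set by a fraction $\eta$ multiplies the violation probability by at most about $\eta^{-(m+p)/2}$, and this exponent is optimal up to an additive constant. For sub-Gaussian data, an ellipsoid of radius of order $\sqrt{m+p}$ is therefore sufficient, and in general necessary, although the data can have dimension $mp$. Finally, under Gaussian data and at equal guaranteed reliability, budget and norm couplings improve on a static constraint-wise solution by at most a factor of order $\sqrt{\log m}$.

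## 1 Introduction

Robust optimization protects a decision against every parameter value in an uncertainty set. In ARO, some variables are chosen after the parameters are observed. If the set is *constraint-wise*, meaning a product with one factor per constraint, this flexibility is worthless (Ben-Tal et al., 2004). The value of adaptivity thus comes from coupling between constraints.

Bertsimas, Na, Stellato and Wang (2023) proposed to measure that value from the sets alone. They intersect a constraint-wise set $U$ with a coupling set $C$ to obtain $\overline U=U\cap C$. If $\rho U\subseteq\overline U$, they show that coupling improves the objective by a factor of at most $1/\rho$. The bound is attained for some sets, and it grows polynomially with the dimension for norm couplings.

Two questions remain. First, what is the true benefit of a given coupling? Second, what does it cost? Shrinking a set always improves the objective, so the improvement matters only if the solution stays reliable. In static problems, reliability follows from classical probabilistic guarantees. These do not apply when the recourse is re-optimized and its coefficients are uncertain.

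In this work we answer both questions. The common reason is that an adaptive problem examines its uncertainty set only in an $(m+p)$-parameter family of directions.

### 1.1 Production example

Two products pass through two machines. A unit of product $j$ needs $B_{ij}\in[0,1]$ hours on machine $i$, so $U=[0,1]^{2\times2}$. A planner promises $\tau$ units of each product, observes $B$, and then divides one hour of labor between the machines:
$$\text{maximize }\tau\quad\text{subject to}\quad \forall B\in U\ \ \exists s:\ \ B(\tau,\tau)^T\le s,\quad s_1+s_2\le1 .$$
The optimal value is $1/4$.

In scenario (a) the machines are identical, so the coupling makes the two rows of $B$ equal. Here $\rho=0$ and the bound permits any improvement, yet the value stays $1/4$.

In scenario (b) the coupling is $B_{11}+B_{22}\le1$. Here $\rho=1/2$ and the bound permits a factor of $2$, yet the value rises only to $1/3$.

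We will see that the factors $1$ and $4/3$ are the largest these couplings can deliver in any homogeneous problem.

### 1.2 Related work

**Optimality of static solutions.** Ben-Tal et al. (2004) and Marandi and den Hertog (2018) give sufficient conditions. For fixed recourse, Wei and Zhang (2024) study the static–adaptive gap through the problem data, and Leclère (2026) characterizes when affine rules are always exact. Our condition allows uncertain recourse. It resembles the simultaneous solvability property of Grand-Clément, Si and Wang (2024) for robust Markov decision processes.

**Bounds from the geometry of the set.** Bertsimas and Goyal (2013) use the symmetry of the set, and Bertsimas et al. (2023) use shrinkage factors. For packing problems, Bertsimas, Goyal and Lu (2015) characterize the worst gap by a measure of non-convexity. Bertsimas et al. (2023) remark that this measure need not be tractable, and we prove that it is not. Awasthi, Goyal and Lu (2019) prove hardness for a different quantity, the value of a single instance.

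**Rank-one structure.** For packing problems, our Lemma 2.1 is implicit in the duality of Bertsimas, Goyal and Lu (2015). Rank-one perturbations also govern the block-structured distance to infeasibility (Peña, 2003; Lewis, 2004). Our hull is a one-sided analogue of the reflexive closure of an operator space (Loginov and Shulman, 1975).

**Probabilistic guarantees.** Guarantees for one static constraint are given by Ben-Tal and Nemirovski (2000), Bertsimas and Sim (2004), Bertsimas, Gupta and Kallus (2018), and Bertsimas, den Hertog and Pauphilet (2021). Zhu and Bertsimas (2025) apply such guarantees to the individual constraints of adaptive models.

With fixed recourse, the scenarios that admit a feasible recourse form a convex set, which is the setting of Nemirovski and Shapiro (2006). With uncertain recourse this convexity fails. The only general a priori guarantee we know in that case requires the uncertainty set to be a confidence region.

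**Proof techniques.** Lifting by Chebyshev polynomials comes from Barvinok (2014), and a related use of tensor powers appears in Latała and Nayar (2020). We combine it with Auerbach's maximum-determinant basis and a leave-one-out count of the kind used by Calafiore and Campi (2005).

### 1.3 Our contributions

1. We characterize when one uncertainty set is less demanding than another in all adaptive problems. This gives bounds on the benefit of coupling that are tight for every pair of sets (Theorems 3.1 and 3.2), and the exact condition for static optimality (Corollary 3.3).
2. We show that tight bounds cannot be computed efficiently unless P = NP, even with a single coupling constraint (Theorem 3.4).
3. We prove a distribution-free transfer of probabilistic guarantees from static to adaptive problems, with a nearly matching lower bound (Theorems 4.1 and 4.4). It determines the radius that an ellipsoid needs in ARO (Corollary 4.6).
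4. We bound the benefit of the usual couplings at equal reliability (Theorem 5.1).

### 1.4 Outline

Section 2 sets up the model. Section 3 determines the benefit of coupling, and Section 4 its reliability. Section 5 combines the two, and Section 6 concludes.

## 2 Robust and adaptive robust modeling

An *uncertainty set* is a nonempty compact convex set of matrices $B\in\mathbb R^{m\times p}$, with rows $u_1^T,\dots,u_m^T$. We write $\Pi(U)$ for the product of the projections of $U$ on the rows. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Formulation

A *recourse set* is a set $Z\subseteq\mathbb R^p\times\mathbb R^m$ that is either compact and convex, or a polyhedron. It *serves* $B$ if $Bv\le s$ for some $(v,s)\in Z$. It serves a set if it serves each member.

A *problem* consists of a set $X$ of first-stage decisions, an objective $f$, and recourse sets $Z(x)$ for $x\in X$. We assume nothing about $X$ and $f$. The adaptive and static values are
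$$z(U)=\sup\{f(x): Z(x)\text{ serves }U\},$$
$$z_{\rm st}(U)=\sup\{f(x):\exists (v,s)\in Z(x)\ \ \forall B\in U:\ Bv\le s\}.$$
The problem is *homogeneous* if $z(tU)=z(U)/t$ for all $U$ and all $t>0$.

The coefficient model of Bertsimas et al. (2023, Section 4) is homogeneous. It has first-stage decision $(x,\tau)$, objective $\tau$, and
$$Z(x,\tau)=\{((x,y),b): c^Tx+d^Ty\ge\tau\}.$$
Right hand side uncertainty is the case $p=1$, $v=1$. Nominal coefficients, certain constraints and further continuous recourse variables can all be absorbed in $Z(x)$.

### 2.2 The rank-one hull

**Definition 2.1.** For $\mu\in\mathbb R^m_+$ and $v\in\mathbb R^p$, let
$$h_U(\mu,v)=\max_{B\in U}\mu^TBv .$$
The *rank-one hull* of $U$ is
$$H(U)=\{B:\ \mu^TBv\le h_U(\mu,v)\ \text{ for all }\mu\ge0,\ v\in\mathbb R^p\}.$$

The hull can be much larger than $U$. For instance, the hull of the unit Frobenius ball contains the unit ball of the spectral norm.

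We use the minimax theorem of Sion (1958): for a continuous concave–convex function on a product of convex sets, one of them compact, $\sup\inf=\inf\sup$.

**Lemma 2.1.** *A recourse set $Z$ serves $U$ if and only if*
$$\inf_{(v,s)\in Z}\big(h_U(\mu,v)-\mu^Ts\big)\le0\qquad\text{for all }\mu\ge0 .$$

*Proof.* Both statements fail for empty $Z$. Otherwise, $B$ is not served exactly when $\{Bv-s:(v,s)\in Z\}$ misses $-\mathbb R^m_+$. This image is compact convex or polyhedral, so disjointness is equivalent to strong separation. That is, some $\mu\ge0$ has $\inf_Z\mu^T(Bv-s)>0$. For fixed $\mu$, the minimax theorem gives
$$\sup_{B\in U}\inf_Z\mu^T(Bv-s)=\inf_Z\big(h_U(\mu,v)-\mu^Ts\big).\qquad\square$$

The next lemma is the theorem of Ben-Tal et al. (2004) in our notation.

**Lemma 2.2.** *If all recourse sets are compact, then $z_{\rm st}(U)=z(\Pi(U))$.*

*Proof.* A pair $(v,s)$ that is feasible for all of $U$ is feasible for all of $\Pi(U)$. Conversely, let $Z$ serve $\Pi(U)$. We have $h_{\Pi(U)}(\mu,v)=\sum_i\mu_ih_U(e_i,v)$. Lemma 2.1 and the minimax theorem, with $\mu$ in the unit simplex, give $\min_Z\max_i\,(h_U(e_i,v)-s_i)\le0$. $\square$

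## 3 Exact improvement under constraint coefficient uncertainty

### 3.1 Adaptive robust optimization

**Theorem 3.1.** *For uncertainty sets $U$ and $V$, the following are equivalent.*

*(i) Every recourse set that serves $V$ also serves $U$.*

*(ii) $h_U\le h_V$, that is, $U\subseteq H(V)$.*

*(iii) For every $v\in\mathbb R^p$ and $B\in U$ there is $B'\in V$ with $Bv\le B'v$.*

*If they fail, then (i) fails for a polytope. If also $p\ge m$, it fails for a system $(\bar B+B)y\le b$ in $y\in\mathbb R^p$ with no other variables or constraints.*

*Proof.* Lemma 2.1 shows that (ii) implies (i). Applying (i) to $Z=\{v\}\times\{B'v:B'\in V\}$ gives (iii). Multiplying (iii) by $\mu\ge0$ gives (ii).

If $h_U(\mu,v)>h_V(\mu,v)$, then for large $R$ the polytope $\{v\}\times\{s:\mu^Ts\le h_V(\mu,v),\ \|s\|_\infty\le R\}$ serves $V$ but not $U$. The last claim is proved in Appendix A. $\square$

**Definition 3.1.** Let $0\in\overline U\subseteq U$ and $\overline U\ne\{0\}$. The *rank-one shrinkage factors* are
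$$\rho^\star(U,\overline U)=\inf\frac{h_{\overline U}(\mu,v)}{h_U(\mu,v)},\qquad \gamma^\star(U,\overline U)=\sup\frac{h_{\overline U}(\mu,v)}{h_U(\mu,v)},$$
where $\mu\ge0$ and $v$ range over the pairs with $h_U(\mu,v)>0$.

**Example 3.1.** In the production example it suffices to take $v\ge0$, and then $h_U=(\mu_1+\mu_2)(v_1+v_2)$. In scenario (a), $h_{\overline U}=h_U$, so $\rho^\star=1$. In scenario (b), $h_{\overline U}=h_U-\min\{\mu_1v_1,\mu_2v_2\}$. The inequality of arithmetic and geometric means gives $\rho^\star=3/4$.

**Theorem 3.2.** *Every problem satisfies $z(\gamma^\star U)\le z(\overline U)\le z(\rho^\star U)$. Over all homogeneous problems with $0<z(U)<\infty$,*
$$\inf\frac{z(\overline U)}{z(U)}=\frac1{\gamma^\star},\qquad \sup\frac{z(\overline U)}{z(U)}=\frac1{\rho^\star},$$
*where $1/0=\infty$. Both equalities remain true if the recourse sets must be polytopes.*

*Proof.* Since $0\le h_{\overline U}\le h_U$, we have $\rho^\star h_U\le h_{\overline U}\le\gamma^\star h_U$ everywhere. Theorem 3.1 gives the first claim. Homogeneity then places the ratio in $[1/\gamma^\star,1/\rho^\star]$.

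For tightness, fix $(\mu,v)$ with $h_U(\mu,v)>0$. Maximize $\tau\ge0$ with
$$Z(\tau)=\{\tau v\}\times\{s:\mu^Ts\le1,\ \|s\|_\infty\le R\}.$$
This problem is homogeneous. For any uncertainty set $V\ni0$, its value is at most $1/h_V(\mu,v)$ and tends to that number as $R\to\infty$. So the ratio tends to $h_U(\mu,v)/h_{\overline U}(\mu,v)$. $\square$

**Comparison with earlier bounds.** The inclusion $\rho U\subseteq\overline U$ compares the two sets in all directions, whereas $\rho^\star$ uses only rank-one directions. Hence $\rho^\star\ge\rho$, and scenario (a) has $\rho^\star=1$ with $\rho=0$. Tightness in Theorem 3.2 refers to the class of Section 2.1. A subclass, such as packing problems, may have a smaller worst case.

### 3.2 Improvement of adaptive over static problems

**Corollary 3.3.** *Consider problems with compact recourse sets.*

*(a) $z_{\rm st}(\overline U)=z(\overline U)$ in every such problem if and only if, for each $v\in\mathbb R^p$, a single matrix in $\overline U$ maximizes all of $u_1^Tv,\dots,u_m^Tv$.*

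*(b) Let $0\in\overline U\neq\{0\}$. The supremum of $z(\overline U)/z_{\rm st}(\overline U)$ over homogeneous problems with $0<z_{\rm st}(\overline U)<\infty$ equals $1/\rho^\star(\Pi(\overline U),\overline U)$.*

*Proof.* By Lemma 2.2, $z_{\rm st}(\overline U)=z(\Pi(\overline U))$. The condition in (a) is Theorem 3.1(iii) for $U=\Pi(\overline U)$ and $V=\overline U$. Part (b) is Theorem 3.2. $\square$

The maximizing matrix in (a) may depend on $v$, so the condition is much weaker than being constraint-wise.

### 3.3 Obtaining the shrinkage factor

For a set $\overline U$ of nonnegative matrices, consider the packing problem
$$\text{maximize}\ \ \min_{B\in\overline U}d^Ty(B)\quad\text{subject to}\quad By(B)\le b,\ \ y(B)\ge0\quad\forall B\in\overline U .$$
Let $\kappa(\overline U)$ be its largest adaptive-to-static ratio over $b>0$ and $0\ne d\ge0$. This is the quantity characterized by Bertsimas, Goyal and Lu (2015).

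**Theorem 3.4.** *Let $G$ be a graph on $m$ vertices with adjacency matrix $A$ and independence number $\alpha\ge2$. Let*
$$U=\{B:0\le B\le I+A\},\qquad \overline U=U\cap\{B:\operatorname{tr}B\le1\},$$
*with entrywise inequalities. Then $\Pi(\overline U)=U$ and*
$$\kappa(\overline U)=1/\rho^\star(U,\overline U)=\alpha .$$
*Hence, for every $c>0$, both quantities are NP-hard to approximate within $m^{1-c}$.*

*Proof.* The claim on projections is clear. Both sets are down-closed in the nonnegative orthant, so we may take $v\ge0$. Put $w_i=\mu_iv_i$, $W=\max_iw_i$ and $R=\mu^TAv$. Then $h_U=\sum_iw_i+R$ and $h_{\overline U}=W+R$.

Every vertex set has size at most $\alpha$ plus the number of edges inside it. Apply this to $\{i:w_i>t\}$ and integrate over $t\in[0,W]$:
$$\sum_iw_i\le\alpha W+\sum_{\{i,j\}\in G}\min\{w_i,w_j\}\le\alpha W+R .$$
The last step uses $\mu_iv_j+\mu_jv_i\ge2\sqrt{w_iw_j}$. Thus $h_U\le\alpha W+2R\le\alpha h_{\overline U}$, and $1/\rho^\star\le\alpha$.

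The packing problem can be written with the compact recourse sets
$$Z(\tau)=\{y\ge0:d^Ty=\tau,\ y_j=0\text{ if }d_j=0\}\times\{b\}.$$
Corollary 3.3(b) therefore gives $\kappa\le1/\rho^\star$.

Now let $J$ be a maximum independent set and $d$ its indicator vector. Set $b_i=1$ on $J$ and $b_i=\alpha^3$ elsewhere. A static solution has $y_i\le1$ on $J$, so its value is at most $\alpha$. The policy with $y_i=\min\{\alpha^2,1/B_{ii}\}$ on $J$ and $y_i=0$ elsewhere is feasible. Its value is at least $\alpha^2$: either some $y_i$ equals $\alpha^2$, or $\sum_{i\in J}1/B_{ii}\ge\alpha^2$ by the Cauchy–Schwarz inequality. Hence $\kappa\ge\alpha$.

Finally, approximating the independence number within $m^{1-c}$ is NP-hard for every $c>0$ (Zuckerman, 2007). $\square$

The ordinary shrinkage factor is $1/m$ for every graph in this family.

## 4 Probabilistic guarantees under coupled uncertainty

Let $\tilde B$ be a random $m\times p$ matrix with an arbitrary distribution.

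**Definition 4.1.** An uncertainty set $U$ is *$\delta$-safe* if
$$\mathbb P\big(\mu^T\tilde Bv>h_U(\mu,v)\big)\le\delta\qquad\text{for each fixed }\mu\ge0,\ v\in\mathbb R^p .$$
It is *$\varepsilon$-reliable* if every recourse set that serves $U$ serves $\tilde B$ with probability at least $1-\varepsilon$.

Safety concerns one linear inequality at a time. Every set with a classical static guarantee at level $\delta$ is $\delta$-safe.

Reliability is what ARO needs. It says that a robustly feasible first-stage decision has, with probability at least $1-\varepsilon$, a feasible recourse that attains the promised objective.

An $\varepsilon$-reliable set is $\varepsilon$-safe, as the recourse set $\{v\}\times\{s:\mu^Ts\le h_U(\mu,v)\}$ shows. Our main theorem is a converse.

### 4.1 From static to adaptive guarantees

For $\eta\in(0,1]$, define
$$U_\eta=U+\eta\,(U-U),\qquad \Lambda(\eta)=\frac{70\log(e/\eta)}{\sqrt\eta}.$$
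If $U$ is centrally symmetric, $U_\eta$ is its dilation by $1+2\eta$ about its center.

**Theorem 4.1.** *If $U$ is $\delta$-safe, then*
$$\mathbb P\big(\tilde B\notin H(U_\eta)\big)\le\Lambda(\eta)^{m+p}\,\delta .$$
*In particular, $U_\eta$ is $\Lambda(\eta)^{m+p}\delta$-reliable, with the same exceptional event for all problems.*

We need a union bound over infinitely many inequalities, without any tail assumption. The following lemma provides one, at the price of raising the threshold.

**Lemma 4.2.** *Let $\mathcal F$ be a family of continuous functions whose span has dimension at most $D$. Suppose $\mathbb P(|g(\tilde B)|>1)\le\delta$ for each $g\in\mathcal F$. Then*
$$\mathbb P\big(|g(\tilde B)|>D\text{ for some }g\in\mathcal F\big)\le eD\delta .$$

*Proof.* We may assume $0<\delta<1$. Let $P$ be the probability in question. The event is a union of open sets, so we may pass to a countable subfamily with the same union.

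Draw $M=\lfloor1/\delta\rfloor$ independent copies $B_1,\dots,B_M$ of $\tilde B$. Call an index $j$ *isolated* if some $g\in\mathcal F$ has $|g(B_j)|>D$ and $|g(B_l)|\le1$ for all $l\ne j$. Conditioning on $B_j$ shows that $j$ is isolated with probability at least $P(1-\delta)^{M-1}$.

We claim that at most $D$ indices are isolated. Let $\varphi(B)$ list the values at $B$ of a basis of the span of $\mathcal F$. Among $\varphi(B_1),\dots,\varphi(B_M)$, choose a basis of their span with the largest absolute determinant, and let $J$ be its index set. Then $|J|\le D$. By Cramer's rule, each $\varphi(B_j)$ is a combination of the chosen vectors with coefficients in $[-1,1]$. Hence
$$|g(B_j)|\le\sum_{l\in J}|g(B_l)|\qquad\text{for all }g\in\mathcal F,$$
and no index outside $J$ is isolated.

Taking expectations gives $PM(1-\delta)^{M-1}\le D$. The function $t\mapsto Mt(1-t)^{M-1}$ increases on $[0,1/M]$, and $1/(M+1)<\delta\le1/M$. Therefore
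$$M\delta(1-\delta)^{M-1}\ge\Big(\frac M{M+1}\Big)^M\ge\frac1e ,$$
which proves the lemma. $\square$

To absorb the factor $D$ in the threshold, we compose with a Chebyshev polynomial. Outside $[-1,1]$ its values grow exponentially with the degree, while the dimension grows only polynomially.

*Proof of Theorem 4.1.* Put $d=m+p$, $\ell=\log(e/\eta)\ge1$, $L=\lceil4\ell/\sqrt\eta\,\rceil$ and $q=dL$.

*Step 1: the family.* Let $\mathcal A$ consist of the functions $a(B)=\mu^TBv-c$, with $\mu\ge0$ and $c\in\mathbb R$, such that $|a|\le1$ on $U$. Safety at $(\mu,v)$ and at $(\mu,-v)$ gives $\mathbb P(|a(\tilde B)|>1)\le2\delta$.

Let $T_q$ be the Chebyshev polynomial of degree $q$, and let $\mathcal F=\{T_q\circ a:a\in\mathcal A\}$. Since $|T_q|\le1$ on $[-1,1]$, each $g\in\mathcal F$ has $\mathbb P(|g(\tilde B)|>1)\le2\delta$.

*Step 2: its dimension.* Each $g\in\mathcal F$ is a linear combination of the powers $(\mu^TBv)^j$ with $0\le j\le q$. Expand these powers as polynomials in the $d$ variables $(\mu,v)$. Each monomial has degree at most $2q$ and occurs for only one $j$. Its coefficient is a fixed function of $B$. These coefficients span a space containing $\mathcal F$, of dimension at most
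$$D=\binom{d+2q}{d}\le\big(e(1+2L)\big)^d\le\Big(\frac{30\,\ell}{\sqrt\eta}\Big)^d .$$
Here we used $1+2L\le11\ell/\sqrt\eta$.

*Step 3: growth.* For $t\ge1$, $T_q$ is strictly increasing and $T_q(t)\ge\frac12(t+\sqrt{t^2-1})^q$. Also $1+2x\ge3^x$ on $[0,1]$. Hence
$$T_q(1+2\eta)\ge\tfrac12(1+2\sqrt\eta)^q\ge\tfrac12\,3^{q\sqrt\eta}\ge\big(81^{\ell}/2\big)^d\ge D .$$
The last inequality holds because $\ell/\sqrt\eta=\ell e^{(\ell-1)/2}\le81^{\ell-1}$.

*Step 4: conclusion.* Let $B\notin H(U_\eta)$, with witness $(\mu,v)$. Let $[c-\omega,c+\omega]$ be the range of $B'\mapsto\mu^TB'v$ on $U$. Then
$$\mu^TBv>h_{U_\eta}(\mu,v)=c+(1+2\eta)\omega .$$
Choose $\omega'>\omega$ so that $\mu^TBv>c+(1+2\eta)\omega'$ still holds. The function $a(B')=(\mu^TB'v-c)/\omega'$ lies in $\mathcal A$, and $T_q(a(B))>D$ by Step 3. Lemma 4.2 now gives
$$\mathbb P\big(\tilde B\notin H(U_\eta)\big)\le2eD\delta\le\Lambda(\eta)^d\delta ,$$
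since $d\ge2$ and $30\sqrt{2e}<70$.

By Theorem 3.1 applied to $\{B\}$ and $U_\eta$, a recourse set that serves $U_\eta$ serves every $B\in H(U_\eta)$. This gives reliability. $\square$

### 4.2 Tightness of the guarantee

The lower bound rests on the following fact. With just two uncertain constraints, the scenarios that have no feasible recourse can form any prescribed finite set.

**Lemma 4.3.** *Let $S_1\subset\mathbb R^{k}$ be finite and nonempty.*

*(a) There are a linear map $\xi\mapsto B(\xi)\in\mathbb R^{2\times(k+1)}$ and a polyhedron $Z$ that serves $B(\xi)$ exactly when $\xi\notin S_1$.*

*(b) Let $S_2$ be a finite nonempty set of unit vectors in $\mathbb R^{l}_+$. There are a linear map $(\xi,\zeta)\mapsto B(\xi,\zeta)\in\mathbb R^{(l+2)\times(k+2)}$ and a polyhedron $Z$ with two properties. It serves no $B(\xi,\zeta)$ with $(\xi,\zeta)\in S_1\times S_2$. It serves $B(\xi,\zeta)$ whenever $\xi\notin S_1$ or $\|\zeta\|<1$.*

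*Proof.* We prove (b). Deleting $\zeta$, $\beta$ and the last $l$ rows from the argument gives (a).

Choose a linear function $t(\xi)=a^T\xi$ that is injective on $S_1$ and satisfies $|t|\le1$ there. For $v=(w,\lambda,\beta)\in\mathbb R^k\times\mathbb R\times\mathbb R$, set
$$B(\xi,\zeta)\,v=\big(w^T\xi+\lambda t(\xi),\ \ w^T\xi-\lambda t(\xi),\ \ \beta\zeta\big).$$
For $(\xi',\zeta')\in S_1\times S_2$, define the nonnegative vector
$$\mu(\xi',\zeta')=\Big(\frac{1+t(\xi')}2,\ \frac{1-t(\xi')}2,\ \zeta'\Big).$$
Let $Z$ be the set of $(v,s)$ with
$$\mu(\xi',\zeta')^T\big(B(\xi',\zeta')v-s\big)\ge1\qquad\text{for all }(\xi',\zeta')\in S_1\times S_2 .$$
By construction, no point of $S_1\times S_2$ is served.

To serve $(\xi,\zeta)$, take $s=B(\xi,\zeta)v$. The inequalities defining $Z$ become
$$w^T(\xi'-\xi)+\lambda\, t(\xi')\big(t(\xi')-t(\xi)\big)+\beta\,\zeta'^T(\zeta'-\zeta)\ge1 .$$

If $\|\zeta\|<1$, take $w=0$, $\lambda=0$ and $\beta=1/(1-\|\zeta\|)$.

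If $\xi\notin S_1$, take $\beta=0$ and $w=w_0-\lambda t(\xi)a$. The left side is then
$$w_0^T(\xi'-\xi)+\lambda\big(t(\xi')-t(\xi)\big)^2 .$$
At most one $\xi'\in S_1$ has $t(\xi')=t(\xi)$. That point differs from $\xi$, so some $w_0$ satisfies its inequality. A large $\lambda$ then satisfies all the others. $\square$

**Theorem 4.4.** *Let $m,p\ge3$ and $\eta\in(0,1]$. There are a distribution and a $\delta$-safe ellipsoid $U$ with*
$$\delta\le(14\sqrt\eta)^{m+p-6},$$
*and a polyhedron that serves $U_\eta$ but serves $\tilde B$ with probability zero.*

*Proof.* Put $k=p-2$ and $l=m-2$. Let $S_1$ be a maximal subset of the unit sphere of $\mathbb R^k$ with pairwise distances at least $7\sqrt\eta$. Let $S_2$ be such a subset of the nonnegative part of the unit sphere of $\mathbb R^l$.

By maximality, balls of radius $7\sqrt\eta$ around these points cover the respective sets. Deleting one coordinate and comparing volumes gives
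$$|S_1|\ge(7\sqrt\eta)^{-(k-1)},\qquad|S_2|\ge(14\sqrt\eta)^{-(l-1)} .$$

Use the map and the polyhedron of Lemma 4.3(b). Let $\tilde B$ be the image of a uniform point of $S_1\times S_2$. Let $U$ be the image of the ball of radius $R=\sqrt2/(1+3\eta)$. Then $U_\eta$ is the image of a ball of radius less than $\sqrt2$. On that ball $\|\xi\|<1$ or $\|\zeta\|<1$, so $U_\eta$ is served. The matrix $\tilde B$ is never served.

Each event in the definition of safety is empty or has the form $\{x:w^Tx>R\}$, where $x=(\xi,\zeta)$ and $\|w\|=1$. A point $x\in S_1\times S_2$ in this half-space satisfies
$$\|x-\sqrt2\,w\|^2<4-\frac4{1+3\eta}\le12\eta .$$
Two such points would be closer than $7\sqrt\eta$, so there is at most one. Thus $U$ is $\delta$-safe with $\delta=1/(|S_1||S_2|)$. $\square$

The best multiplier of $\delta$ in Theorem 4.1 therefore lies between $(14\sqrt\eta)^{-(m+p-6)}$ and $\Lambda(\eta)^{m+p}$. In particular, for $m,p\ge3$ with $m+p\ge7$, no multiplier works without enlarging the set.

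### 4.3 Few recourse variables and ellipsoidal sets

A recourse set *has $n$ variables* if $Z=\{(v(y),s(y)):y\in Y\}$, where $v$ and $s$ are affine and $Y\subseteq\mathbb R^n$ is compact convex or polyhedral.

**Corollary 4.5.** *Let $U$ be $\delta$-safe and $m\ge n+1$. A recourse set with $n$ variables that serves $U_\eta$ fails to serve $\tilde B$ with probability at most*
$$\binom m{n+1}\Lambda(\eta)^{2n+2}\,\delta .$$

Now let $\tilde B=B_0+\sum_{j=1}^k\xi_jB_j$, where $\mathbb E\,e^{w^T\xi}\le e^{\|w\|^2/2}$ for all $w$. This covers Gaussian data with any covariance, and independent centered factors in $[-1,1]$. Let $\mathcal E(r)$ be the image of the ball $\|\xi\|\le r$.

**Corollary 4.6.** *Let $0<\varepsilon\le1/4$.*

*(a) Let $r^\star$ be the infimum of the radii $r$ for which $\mathcal E(r)$ is $\varepsilon$-reliable in every such model of size $m\times p$. There is an absolute constant $c>0$ such that, for $m\ge2$,*
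$$c\sqrt{m+p+\log(1/\varepsilon)}\ \le\ r^\star\ \le\ 9\sqrt{m+p+\log(1/\varepsilon)} .$$

*(b) Suppose that $p$ is arbitrary and only recourse sets with $n$ variables are allowed. As $m/(n+1)\to\infty$, uniformly in $n$ and $\varepsilon$, the corresponding radius is*
$$(1+o(1))\sqrt{2(n+1)\log\frac m{n+1}+2\log\frac1\varepsilon}\ .$$

The proofs are in Appendix B.

**Comparison with confidence regions.** Neither radius depends on the number $k$ of random factors. For independent Gaussian entries, a confidence ellipsoid needs a radius of about $\sqrt{mp}$. When $m$ and $p$ both grow and $\varepsilon$ is fixed, the ellipsoid in (a) contains the data with probability tending to zero. It is nevertheless reliable.

## 5 Improvement at equal reliability

Call a set *resettable* if replacing any row of a member by zero gives another member. Down-closed sets of nonnegative matrices are resettable. So are centered budget sets and entrywise $\ell_q$ balls, and their intersections with constraint-wise sets that contain $0$.

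**Theorem 5.1.** *Let $Q$ be a constraint-wise uncertainty set containing $0$. Suppose the rows of $\tilde B$ satisfy*
$$\mathbb P\big(\tilde u_i^Tv\ge h_Q(e_i,v)\big)\ge a\qquad\text{for all }i\text{ and }v .$$
*If $\overline U$ is resettable and $\varepsilon$-reliable with $\varepsilon<a$, then every problem satisfies*
$$z(\overline U)\le z\big((a-\varepsilon)Q\big).$$

*Proof.* Fix $\mu\ge0$ and $v$. Write $h=h_{\overline U}(\mu,v)\ge0$ and $\sigma_i=h_Q(e_i,v)\ge0$.

The polyhedron $\{v\}\times\{s\ge0:\mu^Ts\le h\}$ serves $\overline U$. Indeed, for $B\in\overline U$ take $s=(Bv)^+$. Resetting the rows with $u_i^Tv<0$ gives $B'\in\overline U$ with $B'v=s$, so $\mu^Ts\le h$.

By reliability, $\sum_i\mu_i(\tilde u_i^Tv)^+\le h$ with probability at least $1-\varepsilon$. The random variable
$$Y=\sum_i\mu_i\sigma_i\,\mathbf 1\{\tilde u_i^Tv\ge\sigma_i\}$$
is at most this sum, and it never exceeds $h_Q(\mu,v)=\sum_i\mu_i\sigma_i$. Hence
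$$a\,h_Q(\mu,v)\le\mathbb EY\le h+\varepsilon\,h_Q(\mu,v).$$
So $(a-\varepsilon)h_Q\le h_{\overline U}$, and Theorem 3.1 completes the proof. $\square$

**Corollary 5.2.** *Let $\tilde B$ be centered Gaussian with any covariance, and let $\Sigma_i$ be the covariance of row $i$. For $\varepsilon\le1/20$, put*
$$Q=\prod_i\{\Sigma_i^{1/2}w:\|w\|\le1\},\qquad U^\varepsilon=\sqrt{2\log(m/\varepsilon)}\;Q .$$
*Every static solution for $U^\varepsilon$ is feasible for $\tilde B$ with probability at least $1-\varepsilon$. For every resettable $\varepsilon$-reliable set $\overline U$, and every homogeneous problem with compact recourse sets,*
$$z(\overline U)\le10\sqrt{2\log(m/\varepsilon)}\ z_{\rm st}(U^\varepsilon).$$
*For $\varepsilon\ge e^{-m}$, the factor is tight up to a constant.*

*Proof.* The first claim follows from the Gaussian tail bound and a union bound over the rows.

The hypothesis of Theorem 5.1 holds with $a=0.15$, so $z(\overline U)\le z(Q/10)$. Homogeneity and Lemma 2.2 give the inequality.

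For tightness, take $p=1$ and independent standard entries. The ball $\overline U$ of radius $9\sqrt{3m}$ is resettable, and it is $\varepsilon$-reliable by Corollary 4.6(a). Use the problem from the proof of Theorem 3.2 with $\mu=(1,\dots,1)$ and $v=1$. As $R\to\infty$, the ratio $z(\overline U)/z_{\rm st}(U^\varepsilon)$ tends to $\sqrt{2\log(m/\varepsilon)}/(9\sqrt3)$. $\square$

**Comparison with the benefit at fixed radii.** Intersecting a box with a Euclidean ball can shrink it by a factor $\sqrt{mp}$ (Bertsimas et al., 2023, Example 4.2). Under Gaussian data, no such factor over $U^\varepsilon$ survives once the coupled set must be reliable for all problems.

Large gains are still possible for sets that are not resettable. Let $m=2$ and $p=1$, with $\tilde u_1$ standard Gaussian and $\tilde u_2=-\tilde u_1$. The ellipsoid of Corollary 4.6 is reliable, and its support function vanishes at $\mu=(1,1)$. By Corollary 3.3(b), its benefit is unbounded.

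## 6 Conclusions

A two-stage problem with convex recourse sees only the rank-one hull of its uncertainty set. This determines the benefit of every coupling, although computing that benefit is intractable. It also carries static probabilistic guarantees over to ARO, at a cost governed by $m+p$ instead of $mp$. Under Gaussian data and at equal guaranteed reliability, a polynomial benefit requires a set that is not resettable, such as one that encodes negative dependence.

The results concern two stages and continuous recourse. The guarantees assert that a feasible recourse exists, so they presume that the second stage is re-optimized. The lower bounds are worst cases over problems, and a particular problem may be reliable with a smaller set.

## Appendix A Proof of results in Section 3

*Proof of the last claim of Theorem 3.1.* Suppose (ii) fails. After scaling $v$, there are $\mu\ge0$ and $B_0\in U$ with $\mu^TB_0v\ge h_V(\mu,v)+2$. Since $p\ge m$, there is an $m\times p$ matrix $N$ with $Nv=0$ and range $\mu^\perp$. Choose $b$ with $\mu^Tb=-1$, and $g>0$ with $\mu^Tg=1$. Put $\bar B=LN-B_0$, where $L>0$ will be large.

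At $B=B_0$ the system is infeasible, because $\mu^T(\bar B+B_0)y=0>\mu^Tb$ for all $y$.

For $B\in V$, the vector $w=b-g-(B-B_0)v$ has $\mu^Tw\ge0$. Let $y'$ be the least-norm solution of $Ny'=w-(\mu^Tw)g$. Then $Ny'\le w$, and $y'$ is bounded uniformly over $B\in V$. With $y=v+y'/L$,
$$(\bar B+B)y=Ny'+(B-B_0)v+\tfrac1L(B-B_0)y'\le b-g+\tfrac1L(B-B_0)y' .$$
For large $L$, the right side is at most $b$ for all $B\in V$. $\square$

## Appendix B Proof of results in Section 4

*Proof of Corollary 4.5.* Write $v(y)=P\binom1y$ with $P\in\mathbb R^{p\times(n+1)}$. If $B$ is not served, the $m$ convex sets $\{y\in Y:u_i^Tv(y)\le s_i(y)\}$ have no common point. By Helly's theorem in $\mathbb R^n$, some $n+1$ of them have no common point.

Fix a set $J$ of $n+1$ rows. The linear map $B\mapsto B_JP$ sends $U$ to a set $U'$ of $(n+1)\times(n+1)$ matrices that is $\delta$-safe for $\tilde B_JP$. It sends $U_\eta$ to $U'_\eta$, which is served by the recourse set $\{(\binom1y,s_J(y)):y\in Y\}$. Apply Theorem 4.1 and sum over $J$. $\square$

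*Proof of Corollary 4.6.* By the Chernoff bound, $\mathcal E(r)$ is $e^{-r^2/2}$-safe. Also $\mathcal E(r)_\eta=\mathcal E((1+2\eta)r)$.

*Upper bounds.* For (a), Theorem 4.1 with $\eta=1$ shows that the radius
$$3\sqrt{2(m+p)\log70+2\log(1/\varepsilon)}$$
suffices, and $18\log70<81$. For (b), use Corollary 4.5 with $\eta=1/\log\frac m{n+1}$ and the estimate $\binom m{n+1}\le\big(\frac{em}{n+1}\big)^{n+1}$.

*Lower bound in (a).* We give three models, padded with zero rows and columns as needed.

1. A single constraint $\xi\le r$ with $\xi$ standard Gaussian forces $r^\star\ge\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the Gaussian distribution function.
2. Let $\xi$ be uniform on $\{\pm1\}^m$. The system $s\ge\xi$, $s\ge0$, $\sum_is_i\le r\sqrt m$ is feasible on the ball of radius $r$. If $r<\sqrt m/2$, it is infeasible with probability at least $1/2$. So $r^\star\ge\sqrt m/2$.
3. For $p\ge2$, apply Lemma 4.3(a) with $\xi$ uniform on $S_1=\{\pm1\}^{p-1}$. Every ball of radius less than $\sqrt{p-1}$ is served, and $\xi$ never is. So $r^\star\ge\sqrt{p-1}$.

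The largest of the three bounds is at least $c\sqrt{m+p+\log(1/\varepsilon)}$.

*Lower bound in (b).* Put $g=n+1$, $M=\lfloor m/g\rfloor$ and $a=g^{-1}\log(1/\varepsilon)$. Take independent standard Gaussians $\xi_{ji}$ for $j\le g$ and $i\le M$. Consider the system
$$\xi_{ji}\le y_j\ \text{ for all }j,i,\qquad\sum_jy_j=r\sqrt g ,$$
which has $n$ free variables. It is feasible exactly when the average of $X_j=\max_i\xi_{ji}$ is at most $t=r/\sqrt g$. By the Cauchy–Schwarz inequality, this holds on the ball of radius $r$.

Fix $\theta\in(0,1)$ and let $t=\theta\sqrt{2(\log M+a)}$. We show that the system fails with probability greater than $\varepsilon$ once $M$ is large.

Suppose $a\ge1$. Since $1-\Phi(t)=\exp(-(\theta^2+o(1))(\log M+a))$, for large $M$ we have
$$\mathbb P(X_j>t)\ge\tfrac12\min\{1,\ M(1-\Phi(t))\}>e^{-a}.$$
So all $g$ maxima exceed $t$ with probability greater than $e^{-ag}=\varepsilon$.

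Suppose $a<1$. The maximum of $M$ independent standard Gaussians has mean $(1+o(1))\sqrt{2\log M}$ and variance at most $1$. By Chebyshev's inequality, the average of the $X_j$ exceeds $t$ with probability tending to $1$.

As $\theta<1$ was arbitrary, the lower bound follows. $\square$
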